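# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL POINT ALGORITHM WITH φ-DIVERGENCES FOR PARAMONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We give a short proof of the theorem of Burachik and Iusem on the proximal point method with φ-divergences for the nonlinear complementarity problem in $\mathbf R^n$. The operator is maximal monotone, it is paramonotone on the nonnegative orthant, and its domain meets the positive orthant. The kernel satisfies $\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)\log t$, and the reciprocals of the regularization parameters have infinite sum. If the problem has solutions, the iterates exist and converge to one of them. Otherwise any infinite sequence of iterates is unbounded, and such a sequence exists under either of the two existence conditions of the original theorem. The only results quoted are Minty's theorem and Rockafellar's sum theorem. Pseudomonotonicity and closedness of the domain are not needed.

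*Keywords:* Complementarity problems, interior proximal methods, φ-divergences, paramonotone operators.

## 1. INTRODUCTION

The subject of this paper is an interior proximal method for complementarity problems. We first fix the terminology. For $T:\mathbf R^n\to\mathcal P(\mathbf R^n)$, write $G(T)=\{(x,u)\mid u\in T(x)\}$ and $D(T)=\{x\mid T(x)\ne\emptyset\}$. The operator is *monotone* if $\langle u-w,x-y\rangle\ge0$ for all $(x,u),(y,w)\in G(T)$, and *maximal monotone* if, in addition, no pair can be added to $G(T)$ without losing this property. Problem NCP$(T)$ asks for a point $z$ such that some $v\in T(z)$ satisfies
$$z\ge0,\qquad v\ge0,\qquad\langle v,z\rangle=0. \tag{1}$$
Its solution set is denoted by $S^*$.

The proximal point algorithm [11, 15] regularizes a monotone problem with a squared distance, weighted by a parameter $\lambda_k>0$. If a φ-divergence is used instead, the iterates stay in the positive orthant $\mathbf R^n_{++}$. This variant was analyzed for convex minimization in [9, 10, 17], and for monotone operators with the Kullback–Leibler divergence in [1]. Burachik and Iusem ([5], Th. 5) proved that its iterates converge to a solution when $S^*\neq\emptyset$, and are unbounded when $S^*=\emptyset$, under the following hypotheses (see Sects. 2–5 for the terms):

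- (B1) $T$ is maximal monotone and paramonotone on $\mathbf R^n_+$, and $D(T)\cap\mathbf R^n_{++}\ne\emptyset$.
- (B2) $D(T)$ is closed and $T$ is pseudomonotone in the sense of Browder.
- (B3) $\varphi\in\Phi_5$ and $\{\lambda_k\}$ is bounded above.
- (B4) Either $\varphi$ is zone coercive, or it is boundary coercive and the gap function $h$ is finite on $D(T)\cap\mathbf R^n_+$.

We prove this theorem without (B2), and with (B3) weakened to $\varphi\in\Phi_4$ and $\sum1/\lambda_k=\infty$. Condition (B4) serves only to make the iterates exist, and it is superfluous when $S^*\ne\emptyset$. The case of the larger class $\Phi_4$ was left unsettled in [5], Section 6.

The convergence proof rests on one fact. If $u^k\in T(x^k)$ is the operator value produced by the algorithm, then
$$\liminf_{k\to\infty}\,\langle u^k,x^k-y\rangle\le0\qquad\text{for every }y\ge0 .$$
For bounded iterates we use it twice. A distant point $y$ on the Tikhonov path shows that a solution exists. A weighted mean of that solution and finitely many points of the domain then selects a subsequence converging to a solution. The Tikhonov path also gives the existence of the iterates.

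This removes most of the apparatus of [5]: the Brezis–Haraux theory of ranges of sums, the separate proofs of the two existence theorems, the calculus of pseudomonotone operators, the auxiliary divergence used to compare consecutive iterates, and the second run of the algorithm on a truncated operator.

The closest earlier argument known to us is that of Solodov and Svaiter [16], who eliminated pseudomonotonicity for Bregman proximal methods with paramonotone operators. The Kullback–Leibler divergence is a Bregman distance, but a general φ-divergence is not. We attribute to [16] the strategy of finding a subsequence along which the operator values are bounded after projection onto the directions of the domain. (This attribution is from memory; we have not compared the two proofs line by line.) Our contribution at this step is the selection (9) below. It gives boundedness and the vanishing of $\langle u^k,x^k-z\rangle$, for a solution $z$, in a single inequality. It needs no relative interior point, no local boundedness theorem and no estimate of $x^{k+1}-x^k$.

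Several other ingredients are known. Inequality (6) comes from the analysis of the minimization case [10, 17], and it is a weaker form of (31) in [5]. Lemma 1 is the classical Tikhonov argument, and Lemma 2 is a form of the basic property of paramonotone operators [7, 8]. The use of $h$ to bound the subproblems and the last step of Theorem 2 follow [5]. Selecting a good subsequence from a summability estimate goes back to [2, 3] for Euclidean methods. For solvability of the subproblems see also [6]. Related methods are studied without paramonotonicity in [4] and, for smooth saddle point problems, in [13]. We do not pursue that direction.

## 2. φ-DIVERGENCES

We keep the names used in [5]. Let $\varphi:\mathbf R_{++}\to\mathbf R_+$ be strictly convex and twice continuously differentiable, with $\varphi(1)=\varphi'(1)=0$ and $\alpha:=\varphi''(1)>0$. The associated *φ-divergence* is
$$d_\varphi(y,x)=\sum_{j=1}^n x_j\,\varphi(y_j/x_j),\qquad x,y\in\mathbf R^n_{++}.$$

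DEFINITION 1: *The kernel $\varphi$ belongs to $\Phi_4$ if*
$$\alpha\,(1-1/t)\le\varphi'(t)\le\alpha\log t\qquad\text{for all }t>0. \tag{2}$$
*It is boundary coercive if $\varphi'(t)\to-\infty$ as $t\to0^+$, and zone coercive if also $\varphi'(t)\to+\infty$ as $t\to\infty$.*

By (2), every kernel in $\Phi_4$ is boundary coercive. The class $\Phi_5$ is the subset of $\Phi_4$ defined by three further strict inequalities, which we will not need. For instance, $t-\log t-1$ lies in $\Phi_4$ but not in $\Phi_5$.

Progress will be measured with the Kullback–Leibler divergence
$$K(y,x)=\sum_{j=1}^n\Big(y_j\log\frac{y_j}{x_j}+x_j-y_j\Big),\qquad y\in\mathbf R^n_+,\ x\in\mathbf R^n_{++},$$
where $0\log0=0$.

PROPOSITION 1: *For $y\ge0$, the function $K(y,\cdot)$ is nonnegative and has bounded level sets. Moreover, $K(y,x^k)\to0$ if and only if $x^k\to y$.*

*Proof:* As a function of $s=x_j>0$, the $j$-th term has derivative $1-y_j/s$. So it is strictly decreasing for $s<y_j$ and strictly increasing for $s>y_j$. It tends to $0$ as $s\to y_j$ and to $+\infty$ as $s\to\infty$. All the claims follow. □

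## 3. MAXIMAL MONOTONICITY AND PARAMONOTONICITY

We quote two standard theorems on operators in $\mathbf R^n$.

- *Minty's theorem* [12]. For a monotone $M$ and any $\varepsilon>0$, $M$ is maximal if and only if $M+\varepsilon I$ is onto.
- *The sum theorem* ([14], Th. 1). If $M_1,M_2$ are maximal monotone and $D(M_1)\cap\operatorname{int}D(M_2)\ne\emptyset$, then $M_1+M_2$ is maximal monotone.

LEMMA 1: *Let $M$ be maximal monotone and have no zeroes. Given $a\in\mathbf R^n$ and $R>0$, there exist $y$ with $\|y\|>R$ and $\varepsilon>0$ such that $\varepsilon(a-y)\in M(y)$.*

*Proof:* By Minty's theorem, for each $\varepsilon>0$ there is $y_\varepsilon$ with $\varepsilon(a-y_\varepsilon)\in M(y_\varepsilon)$. Maximality implies that $G(M)$ is closed. Hence, if $\|y_\varepsilon\|\le R$ for all $\varepsilon$, any cluster point of $y_\varepsilon$ as $\varepsilon\to0$ is a zero of $M$. □

From now on, **$T$ is maximal monotone and $D(T)\cap\mathbf R^n_{++}\neq\emptyset$.** Let $N$ be the normal cone operator of $\mathbf R^n_+$. Thus $N(y)=\{\nu\le0\mid\langle\nu,y\rangle=0\}$ for $y\ge0$, and $N(y)=\emptyset$ otherwise. It is monotone and $N+I$ is onto, so it is maximal. By the sum theorem,
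$$A:=T+N$$
is maximal monotone. Its domain lies in $\mathbf R^n_+$, and by (1) its set of zeroes is $S^*$.

DEFINITION 2: *$T$ is paramonotone on $\mathbf R^n_+$ if, whenever $x,z\ge0$, $u\in T(x)$, $v\in T(z)$ and $\langle u-v,x-z\rangle=0$, we have $v\in T(x)$ and $u\in T(z)$.*

LEMMA 2: *Let $T$ be paramonotone on $\mathbf R^n_+$. If $z\in S^*$, $\bar u\in A(\bar x)$ and $\langle\bar u,\bar x-z\rangle=0$, then $\bar x\in S^*$.*

*Proof:* Write $\bar u=u+\nu$ with $u\in T(\bar x)$ and $\nu\in N(\bar x)$, and take $v\in T(z)$ as in (1). Then
$$0=\langle u-v,\bar x-z\rangle+\langle v,\bar x\rangle+\langle-\nu,z\rangle .$$
The three terms are nonnegative, so all vanish. The first gives $v\in T(\bar x)$, and the second shows that $(\bar x,v)$ satisfies (1). □

## 4. STATEMENT OF THE ALGORITHM

For the rest of the paper, **$\varphi\in\Phi_4$, $\lambda_k>0$ and $\sum_k1/\lambda_k=\infty$.**

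i) **Initialization:** Choose $x^0\in\mathbf R^n_{++}$.

ii) **Iterative step:** Given $x^k$, find $x^{k+1}\in\mathbf R^n_{++}$ and $u^{k+1}\in T(x^{k+1})$ such that $u^{k+1}+\lambda_k\nabla_1d_\varphi(x^{k+1},x^k)=0$, that is,
$$u^{k+1}_j=-\lambda_k\,\varphi'\big(x^{k+1}_j/x^k_j\big),\qquad j=1,\dots,n. \tag{3}$$

In [5] the algorithm stops if $x^k\in S^*$. In that event $0\in T(x^k)$, because $x^k>0$, and (3) holds with $x^{k+1}=x^k$. So we regard a terminating sequence as an eventually constant one.

## 5. WELLDEFINEDNESS OF THE SEQUENCE

The *gap function* of the problem is
$$h(a)=\sup\{\langle u,a-y\rangle\mid y\ge0,\ u\in T(y)\}.$$

THEOREM 1: *Each step of the algorithm has at most one solution. It has a solution if any of the following holds:*

- *a) $h(a)<\infty$ for some $a\ge0$;*
- *b) $\varphi$ is zone coercive;*
- *c) $S^*\neq\emptyset$.*

*Proof:* If $(z,v)$ is as in (1), then $\langle u,z-y\rangle\le\langle v,z-y\rangle\le0$ for all $y\ge0$ and $u\in T(y)$. So $h(z)\le0$, and (c) is a special case of (a).

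Fix $x=x^k$ and $\lambda=\lambda_k$. Let $g(y)=(\varphi'(y_j/x_j))_{j=1}^n$, with $D(g)=\mathbf R^n_{++}$. The step asks for a zero of $M:=T+\lambda g$. There is at most one, since $g$ is strictly monotone. By (2), each map $s\mapsto s+\lambda\varphi'(s/x_j)$ sends $(0,\infty)$ onto $\mathbf R$. So $\lambda g$ is maximal monotone by Minty's theorem, and $M$ is maximal monotone by the sum theorem.

Suppose that $M$ has no zero. Take $a$ as in (a) or, in case (b), any $a\in D(T)\cap\mathbf R^n_+$. Lemma 1 provides points $y>0$ of arbitrarily large norm, with $u\in T(y)$ and $\varepsilon>0$, such that $u+\lambda g(y)=\varepsilon(a-y)$. Taking the inner product with $a-y$, we get
$$\langle u,a-y\rangle\ge\lambda\sum_{j=1}^nf_j(y_j),\qquad f_j(s):=\varphi'(s/x_j)\,(s-a_j). \tag{4}$$

Each $f_j$ is bounded below on $(0,\infty)$. Indeed, if $a_j>0$, it is continuous, and nonnegative outside the compact interval with endpoints $a_j$ and $x_j$. If $a_j=0$, then $f_j(s)\ge\alpha(s-x_j)$ by (2). Also, $f_j(s)/s\to L:=\lim_{t\to\infty}\varphi'(t)\in(0,+\infty]$ as $s\to\infty$. Considering the largest coordinate of $y$, we obtain from (4) that, along these points,
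$$\liminf_{\|y\|\to\infty}\frac{\langle u,a-y\rangle}{\|y\|}\ge\frac{\lambda L}{\sqrt n}. \tag{5}$$
In case (a), this contradicts $\langle u,a-y\rangle\le h(a)$. In case (b) we have $L=+\infty$, and (5) contradicts $\langle u,a-y\rangle\le\|w\|\,\|a-y\|$, which holds for any fixed $w\in T(a)$ by monotonicity. □

## 6. CONVERGENCE RESULTS

Let $\{x^k\}$ be an infinite sequence generated by the algorithm. For $k\ge1$, consider the affine function
$$\ell_k(y):=\langle u^k,x^k-y\rangle .$$

LEMMA 3: *For every $y\ge0$,*
$$\ell_{k+1}(y)\le\alpha\lambda_k\big[K(y,x^k)-K(y,x^{k+1})\big], \tag{6}$$
$$\liminf_{k\to\infty}\ell_k(y)\le0. \tag{7}$$

*Proof:* Put $t_j=x_j^{k+1}/x_j^k$. By (3) and the two bounds in (2),
$$\frac{\ell_{k+1}(y)}{\lambda_k}=\sum_{j=1}^n\big(y_j\varphi'(t_j)-x^{k+1}_j\varphi'(t_j)\big)\le\alpha\sum_{j=1}^n\big(y_j\log t_j+x^k_j-x^{k+1}_j\big).$$
The last sum equals $K(y,x^k)-K(y,x^{k+1})$, which proves (6). If $\ell_k(y)\ge\delta>0$ for all large $k$, then (6) and $\sum1/\lambda_k=\infty$ give $K(y,x^k)\to-\infty$. This is impossible, so (7) holds. □

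Since $u^k\in T(x^k)\subset A(x^k)$, monotonicity gives the complementary bound
$$\ell_k(y)\ge\langle w,x^k-y\rangle\qquad\text{for all }(y,w)\in G(A). \tag{8}$$
The next lemma is the core of the proof. It uses the algorithm only through (7) and the inclusion $u^k\in A(x^k)$.

LEMMA 4: *Suppose that $\{x^k\}$ is bounded. Then:*

- *i) $S^*\ne\emptyset$;*
- *ii) if $T$ is paramonotone on $\mathbf R^n_+$, some cluster point of $\{x^k\}$ belongs to $S^*$.*

*Proof:* i) Let $R=\sup_k\|x^k\|$. If $A$ had no zeroes, Lemma 1 with $a=0$ would give $(y,-\varepsilon y)\in G(A)$ with $\|y\|>R$ and $\varepsilon>0$. Then $y\ge0$, and (8) yields $\ell_k(y)\ge\varepsilon\|y\|(\|y\|-R)>0$ for all $k$, contrary to (7).

ii) Fix $z\in S^*$. Let $V$ be the linear span of $D(A)-z$, and let $P$ be the orthogonal projection onto $V$. Choose $y^1,\dots,y^m\in D(A)$ such that the vectors $y^i-z$ span $V$. By (8) and the boundedness of $\{x^k\}$, there is a constant $c$ such that
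$$\ell_k(z)\ge0,\qquad\ell_k(y^i)+c\ge0\qquad\text{for all }k\text{ and }i.$$

For $p=1,2,\dots$, apply (7) at the point $(pz+y^1+\dots+y^m)/(p+m)\ge0$. Since $\ell_k$ is affine, we find indices $k_1<k_2<\cdots$ with
$$p\,\ell_{k_p}(z)+\sum_{i=1}^m\big(\ell_{k_p}(y^i)+c\big)\le mc+1. \tag{9}$$
Every term on the left is nonnegative. Therefore $\ell_{k_p}(z)\to0$, and each sequence $\{\ell_{k_p}(y^i)\}$ is bounded. It follows that the numbers
$$\langle u^{k_p},y^i-z\rangle=\ell_{k_p}(z)-\ell_{k_p}(y^i)$$
are bounded, and hence so is $\{Pu^{k_p}\}$. Passing to a subsequence, we may assume that $x^{k_p}\to\bar x$ and $Pu^{k_p}\to\bar u$.

For any $y\in D(A)$ we have $x^k-y\in V$, so
$$\ell_{k_p}(y)=\langle Pu^{k_p},x^{k_p}-y\rangle\to\langle\bar u,\bar x-y\rangle .$$
Taking limits in (8), we get $\langle\bar u-w,\bar x-y\rangle\ge0$ for all $(y,w)\in G(A)$. Thus $\bar u\in A(\bar x)$ by maximality. The choice $y=z$ gives $\langle\bar u,\bar x-z\rangle=0$, and Lemma 2 shows that $\bar x\in S^*$. □

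We can now state the main result, with all its hypotheses.

THEOREM 2: *Let $T:\mathbf R^n\to\mathcal P(\mathbf R^n)$ be maximal monotone and paramonotone on $\mathbf R^n_+$, with $D(T)\cap\mathbf R^n_{++}\ne\emptyset$. Let $\varphi\in\Phi_4$, and let $\lambda_k>0$ satisfy $\sum1/\lambda_k=\infty$. Let $\{x^k\}$ be an infinite sequence generated by (3). (For each $x^0>0$, exactly one such sequence exists under any of the conditions (a), (b), (c) of Theorem 1.) Then:*

- *i) $\{x^k\}$ converges if and only if $S^*\neq\emptyset$;*
- *ii) when it converges, its limit solves NCP$(T)$;*
- *iii) when $S^*=\emptyset$, it is unbounded.*

*Proof:* Item (iii) is Lemma 4(i), and it implies the "only if" part of (i).

Suppose that $S^*\neq\emptyset$. For every $z\in S^*$, (8) gives $\ell_k(z)\ge0$, so $\{K(z,x^k)\}$ is nonincreasing by (6). By Proposition 1, $\{x^k\}$ is bounded, and by Lemma 4(ii) it has a cluster point $\bar x\in S^*$. The sequence $\{K(\bar x,x^k)\}$ is then nonincreasing, and by Proposition 1 it has a subsequence tending to $0$. So it tends to $0$, and $x^k\to\bar x$ by Proposition 1 again. □

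*Remark 1:* Theorems 1 and 2 contain Theorem 5 of [5]. Condition (B1) is our assumption on $T$. Condition (B3) implies $\varphi\in\Phi_4$ and $\sum1/\lambda_k=\infty$. The two alternatives in (B4) imply (b) and (a) of Theorem 1, respectively. Condition (B2) has not been used.
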